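\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\x}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\Hset}{\mathcal{H}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Escape from the Conic Field of View of a Reeds--Shepp Pursuer under Delay:\\
Exact Holding Probabilities at the Corner for a Slower Evader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An omnidirectional evader with speed ratio $\nu$ tries to leave the forward cone, of half-angle $0<\alpha<\pi/2$, of a Reeds--Shepp pursuer. For $\sin\alpha<\nu\le1$, Ruiz proved that this game has a value at every state except the corner of the holding region, and left open what happens there under delay. For $\sin\alpha<\nu<1$ we show that the exception persists when each player chooses its own delay, even if both may randomize. The probability of holding the evader forever then has lower value $0$ and upper value exactly $1/2$, although Isaacs' condition holds. A common sampling period $h$ restores a value. For all but finitely many $z\ge0$ and all sufficiently small $h$, the holding probability from a state of the holding region at height $zh$ above the corner is exactly $1/N(z)$, where the integer $N(z)$ is given by a finite interval-packing recursion. This includes the corner itself for all $\alpha$ outside a discrete set. For fixed $\alpha$ and $\nu\uparrow1$, $\log N(0)$ is asymptotic to $(1-\nu)^{-1/2}$ times an explicit constant involving Jacobi's theta function.
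\end{abstract}

\section{Introduction}\label{sec:intro}
A vehicle that tracks a target with a forward-looking sensor learns of the target's moves only after a lag. At most states a short lag costs little, but at some it decides the outcome. We study such a state in the game between an omnidirectional evader and a car that can reverse \citep{reeds1990} and carries an unbounded conic sensor of half-angle $0<\alpha<\pi/2$. The evader, whose speed is $\nu$ times that of the car, wants to leave the cone early.

The closest work is that of \citet{ruiz2026a}, who solved this game for $\sin\alpha<\nu\le1$, following the forward-only game of \citet{lewin1979}. The pursuer can keep the evader in view forever from a convex holding region $\Hset$, which has a corner $c$ on the front axis. In nonanticipative strategies \citep{elliott1972} the game has a value at every state other than $c$. At $c$, a pursuer that reacts instantly holds forever, while an evader that reacts instantly escapes before a time $\tau_I$. That paper leaves open whether a sampled evader can escape from $c$ by time $\tau_I+\varepsilon$, and what the corner value is under a positive delay. The gap does not arise in its two sequels. For $\nu>1$ the game has a value everywhere \citep{ruiz2026b}, and a differential-drive pursuer protects both faces of its corner with one control \citep{ruiz2026c}.

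Randomization is the usual remedy when a player must guess the opponent's next move. It appears in the instantaneous mixed strategies of \citet{isaacs1965} and in the discrete evasion games with a lag of \citet{dubins1957} and \citet{karlin1957}. For finite-horizon games with Lipschitz payoffs, random strategies with delay yield a value under Isaacs' condition even with asymmetric information \citep{cardaliaguet2007}, and randomization along a common partition yields a limit value without that condition \citep{buckdahn2013}. These theorems do not cover a discontinuous exit time, and discontinuous games need not have a mixed value \citep{sion1957}. Among recent work on pursuit games, \citet{braun2026} compute the losses caused by sample-and-hold feedback in a surveillance game, and \citet{zhao2026} treat reach-avoid games with delayed defenders.

We answer the two questions on delay and determine how far randomization can extend the value theorem of \citet{ruiz2026a}. The \emph{holding probability} is the probability that the evader never escapes. Our results are as follows.
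\begin{enumerate}[label=(\roman*)]
\item For $\sin\alpha<\nu\le1$, no deterministic evader strategy with delay forces an escape from $c$ (Proposition~\ref{prop:pure}). This follows quickly from the results of Ruiz.
\item For $\sin\alpha<\nu<1$, the game from $c$ has no value in random strategies with freely chosen delays. The holding probability has lower value $0$ and upper value $1/2$, and there is also a gap for the payoff $1-e^{-t_f}$, where $t_f$ is the exit time (Theorem~\ref{thm:free}).
\item For $\sin\alpha<\nu<1$ and a sufficiently small common period $h$, the holding probability from a state of $\Hset$ at height $zh$ above $c$ is exactly $1/N(z)$, unless $z$ is one of the finitely many jumps of an explicit integer-valued function $N$. For each $\nu$, the corner is not a jump when $\alpha$ avoids a discrete set (Theorem~\ref{thm:common}).
\item For fixed $\alpha$, the limit of $\sqrt{1-\nu}\,\log N(0)$ as $\nu\uparrow1$ exists, is positive, and is given by an integral of the theta function (Theorem~\ref{thm:theta}).
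\end{enumerate}
The two faces of the corner suggest a game of matching pennies with value $1/2$. The evader can do much better than that. By moving almost straight at the pursuer it stays near the corner for several periods and forces a new guess in each of them. For $(\nu,\alpha)=(0.7,10^\circ)$, one of the examples of Ruiz, the holding probability at $c$ with a small common period is $1/6$.

Section~\ref{sec:problem} states the game and the strategy classes, and Section~\ref{sec:geometry} gives the deterministic estimates. Sections~\ref{sec:free} and~\ref{sec:common} treat freely chosen delays and a common period, and Section~\ref{sec:compare} compares the information patterns. Appendix~\ref{app:theta} proves Theorem~\ref{thm:theta}.

\section{Problem formulation}\label{sec:problem}
We recall the normalized game, list the results that we take from \citet{ruiz2026a}, and define strategies with delay. Throughout, $0<\alpha<\pi/2$ and $\sin\alpha<\nu\le1$, and we write $\beta=1-\nu$.

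\paragraph{Dynamics and exit time}
The evader's position $\x=(x,y)$ in the pursuer's frame satisfies
\begin{equation}\label{eq:dyn}
\dot x=u_x+\omega y,\qquad \dot y=u_y-v-\omega x .
\end{equation}
The evader's control $\bu=(u_x,u_y)$ takes values in $U=\{\|\bu\|\le\nu\}$, and the pursuer's control $\ba=(v,\omega)$ satisfies $|\omega|\le|v|\le1$. Both are measurable. They enter~\eqref{eq:dyn} separately, so Isaacs' condition holds. The field of view and the exit time are
\[
K=\{|x|\cos\alpha\le y\sin\alpha\},\qquad t_f=\inf\{t\ge0:\x(t)\notin K\}\in[0,+\infty].
\]
The game is symmetric under the reflection $(x,u_x,\omega)\mapsto(-x,-u_x,-\omega)$.

\paragraph{Known results}
Let $q(\theta)=\cos\alpha-\nu(\theta-\alpha)$ and $\Gamma(\theta)=\nu\sin\theta-1+q(\theta)\cos\theta$. We use three facts from \citet{ruiz2026a}, with the numbering of that paper.
\begin{enumerate}[label=(R\arabic*)]
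\item (Proposition 5.) The first root $\theta_I>\alpha$ of $\Gamma$ satisfies $\theta_I<\arcsin\nu$ and $q(\theta_I)>0$. The right barrier
\[
\bb(\theta)=\bigl(\Gamma(\theta),\ \nu\cos\theta-q(\theta)\sin\theta\bigr),\qquad\alpha\le\theta\le\theta_I,
\]
joins the right ray of $K$ to the corner $c=\bb(\theta_I)=(0,y_I)$, where $y_I=(\nu-\sin\theta_I)/\cos\theta_I$. The holding region $\Hset$ is the closed unbounded part of $K$ cut off by this arc and its mirror image. We put $\tau_I=\theta_I-\alpha$.
\item (Corollary 1 and Lemma 7.) From $c$, the pursuer has a nonanticipative strategy that gives $t_f=+\infty$ against every evader control. The evader has one that gives $t_f<\tau_I$ against every pursuer control.
\item (Lemma 5.) The \emph{sampled relay} plays $v=-1$ and $\omega=-\sgn x(jh)$ on $[jh,(j+1)h)$, with $\sgn0=1$. For every $T<\tau_I$ and all small $h$, it guarantees $t_f\ge T$ from $c$. By symmetry the same holds with $\sgn0=-1$.
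\end{enumerate}

\paragraph{Strategies with delay}
A \emph{pure strategy of period $h>0$} maps the opponent's controls to the player's own controls so that, for every integer $j\ge0$, inputs that agree a.e.\ on $[0,jh]$ have outputs that agree a.e.\ on $[0,(j+1)h]$. In particular its output on $[0,h]$ does not depend on the input. The class contains every sample-and-hold state feedback of period $h$ and every strategy with reaction time at least $h$.

A \emph{random strategy of period $h$} is a family of such maps indexed by a random seed. We require joint measurability in the seed and the input, for the Borel structure of $L^1_{\rm loc}$. The seeds of the two players are independent. A \emph{strategy with delay}, pure or random, is a strategy of some period $h>0$.

A pure strategy with delay is nonanticipative. Paired with any nonanticipative strategy of the opponent, it determines exactly one pair of controls, by induction over its periods. Hence $t_f$ is a well-defined random variable for every pair of random strategies with delay, even with different periods. We write $A$ for strategies of the evader and $B$ for those of the pursuer.

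\section{Geometry of the corner and one-sided guarantees}\label{sec:geometry}
We write $\Hset$ as an intersection of half-planes and deduce what each player can enforce without guessing.

Let $k=\tan\theta_I$, $\lam(\theta)=(-\cos\theta,\sin\theta)$ and
\begin{equation}\label{eq:g}
g(\theta;\x)=\lam(\theta)\cdot(\x-\bb(\theta))=y\sin\theta-(x+1)\cos\theta+q(\theta).
\end{equation}
Differentiation gives $\bb'(\theta)=-q(\theta)(\sin\theta,\cos\theta)$. The right half of $\partial\Hset$ is therefore the graph of a convex increasing function of $x$, and its tangent lines are the lines $g(\theta;\cdot)=0$, $\alpha\le\theta\le\theta_I$. Put
\[
\Hset_R=\{\x:\ g(\theta;\x)\ge0\text{ for all }\theta\in[\alpha,\theta_I]\},
\]
and let $\Hset_L$ be its mirror image. Then $\Hset=\Hset_R\cap\Hset_L$ and $\Hset_R\cap\{x\ge0\}\subset\Hset$. We fix $\theta_+\in(\theta_I,\pi/2)$ with $q(\theta_+)>0$.

\begin{lemma}[Shape of the corner]\label{lem:shape}
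There are $\gamma,L>0$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $g(\theta;c)\ge\gamma(\theta-\theta_I)^2$ for $\theta\in[\alpha,\theta_+]$.
\item $c+K\subset\Hset\subset\{|x|\le k(y-y_I)\}$, and $g(\theta;\cdot)\ge0$ on $\Hset$ for $\theta\in[\alpha,\theta_+]$.
\item If $k(y-y_I)-x\ge L\|\x-c\|^2$, then $\x\in\Hset_R$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The formula for $\bb'$ gives
\[
g(\theta;c)=\int_\theta^{\theta_I}q(s)\sin(s-\theta)\,ds\ge q(\theta_+)\bigl(1-\cos(\theta-\theta_I)\bigr).
\]

(b) We have $g(\theta;\x)=g(\theta;c)+\lam(\theta)\cdot(\x-c)$. The last term is nonnegative when $\x-c\in K$ and $\theta\in[\alpha,\theta_+]$, which gives the first inclusion. Taking $\theta=\theta_I$ gives the second. By the second inclusion, the last term is also nonnegative when $\x\in\Hset$ and $\theta\in[\theta_I,\theta_+]$.

(c) Since $\|\lam(\theta)-\lam(\theta_I)\|\le|\theta-\theta_I|$,
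\[
g(\theta;\x)\ge\cos\theta_I\,[k(y-y_I)-x]+\gamma(\theta-\theta_I)^2-|\theta-\theta_I|\,\|\x-c\|.
\]
The last two terms sum to at least $-\|\x-c\|^2/(4\gamma)$. Take $L=1/(4\gamma\cos\theta_I)$.
\end{proof}

For a constant $\theta_0$ and $\theta=\theta_0-t$, equations~\eqref{eq:dyn} and~\eqref{eq:g} give
\begin{equation}\label{eq:cert}
\frac{d}{dt}g(\theta_0-t;\x(t))=\bigl(\nu+\lam(\theta)\cdot\bu\bigr)-(1+v)\sin\theta-(1+\omega)(x\sin\theta+y\cos\theta).
\end{equation}
The first term is nonnegative and vanishes only for $\bu=-\nu\lam(\theta)$. This identity is the certificate of \citet[Lemma 7]{ruiz2026a}, and part~(b) below is the argument given there, applied to a general initial state. Let $\ba_R=(-1,-1)$ and $\ba_L=(-1,1)$.

\begin{lemma}[Guarding and crossing one face]\label{lem:face}
\begin{enumerate}[label=(\alph*)]
\item If $\x(0)\in\Hset$ and the pursuer plays $\ba_R$, then $\x(t)\in\Hset_R$ for $0\le t\le\theta_+-\theta_I$.
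\item Let $x(0)\ge0$, $\theta_0\in[\alpha,\theta_I]$ and $g(\theta_0;\x(0))\le0$, and let the evader play $\bu(t)=-\nu\lam(\theta_0-t)$. Then $t_f\le\theta_0-\alpha$, unless $g(\theta_0;\x(0))=0$ and $\ba=\ba_R$ a.e.\ on $[0,\theta_0-\alpha]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $\theta\in[\alpha,\theta_I]$, \eqref{eq:cert} and Lemma~\ref{lem:shape}(b) give $g(\theta;\x(t))\ge g(\theta+t;\x(0))\ge0$.

(b) Suppose that $t_f>T=\theta_0-\alpha$, so that $y\ge0$ on $[0,T]$, and put $\ell(t)=g(\theta_0-t;\x(t))$. As long as $x\ge0$, \eqref{eq:cert} gives $\dot\ell\le0$, so $\ell\le0$. At a zero of $x$ during this time, $\ell=g(\theta;c)+(y-y_I)\sin\theta$, and hence $y\le y_I$. We always have $\dot x\ge\nu\cos\theta-|y|$. The right side is continuous, and at such a zero it is at least $\nu\cos\theta_I-y_I=q(\theta_I)\sin\theta_I>0$. Thus $x$ is strictly increasing near each such zero, and so $x>0$ on $(0,T]$.

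The factors multiplying $1+v$ and $1+\omega$ in~\eqref{eq:cert} are therefore positive on $(0,T]$. Since $\ell(T)=y\sin\alpha-x\cos\alpha\ge0$, we must have $\ell(0)=0$ and $v=\omega=-1$ a.e.
\end{proof}

From a state outside $\Hset$, take the first $\theta_0$ in a fixed dense sequence of $[\alpha,\theta_I]$ with $g(\theta_0;(|x|,y))<0$. The control of Lemma~\ref{lem:face}(b), reflected if $x<0$, forces an exit within time $\tau_I$ and needs no further observation. We call it the \emph{attack}.

\begin{lemma}[Safe zone]\label{lem:safe}
Let $\nu<1$. There is $M>0$ such that, for all small $h$, a sample-and-hold feedback of period $h$ keeps every trajectory that starts in $\mathcal S_h=\Hset\cap\{y\ge y_I+Mh\}$ in $\mathcal S_h$ forever.
\end{lemma}
\begin{proof}
Take $M=2(3+2y_I)\cot\alpha$ and $4h\le\tan\alpha$. It suffices to consider one period, with initial state $(x_0,y_0)\in\mathcal S_h$. The pursuer plays $v=-1$, with $\omega=0$ if $|x_0|\le2h(1+y_0)$ and $\omega=-\sgn x_0$ otherwise.

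In the first case $y$ increases, and
\[
|x|\le h(3+2y_0)=h(3+2y_I)+2h(y_0-y_I)\le(y_0-y_I)\tan\alpha .
\]
So the state stays in $c+K\subset\Hset$.

In the second case let $x_0>2h(1+y_0)$, by symmetry. As long as $x\ge0$, Lemma~\ref{lem:face}(a) keeps the state in $\Hset\subset K$, and $0<\dot y=u_y+1+x\le2+y\tan\alpha$. For $h$ small, independently of the state, this gives $y\le1+2y_0$ and $\dot x\ge-2(1+y_0)$. Hence $x$ stays positive during the whole period.
\end{proof}

We will also freeze the coefficients of~\eqref{eq:dyn} at $c$. If $\|\x(0)-c\|=O(t)$ as $t\to0$, then, uniformly in the controls,
\begin{equation}\label{eq:step}
\x(t)=\x(0)+t\,(\bar u_x+y_I\bar\omega,\ \bar u_y-\bar v)+O(t^2),
\end{equation}
where bars denote averages over $[0,t]$. Finally, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\pm u_x-k(1+u_y)\le\frac{\nu}{\cos\theta_I}-k=y_I\qquad(\bu\in U),
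\end{equation}
with equality at $\bu^\pm=\nu(\pm\cos\theta_I,-\sin\theta_I)$.

\section{Freely chosen delays}\label{sec:free}
We compute the lower and upper values at $c$ when each player selects its own period, first in pure and then in random strategies.

\begin{proposition}[Pure strategies]\label{prop:pure}
Let $\sin\alpha<\nu\le1$ and let the game start at $c$. For every pure evader strategy with delay there is a pursuer control with $t_f=+\infty$. Over pure strategies with delay,
\[
\sup_B\inf_A t_f=\tau_I,\qquad \inf_A\sup_B t_f=+\infty .
\]
\end{proposition}
\begin{proof}
Pair a given strategy with delay with the opponent's strategy from (R2). The opponent's control in the resulting play, used in open loop, is itself a strategy with delay. It gives $t_f=+\infty$ against a given $A$, and $t_f<\tau_I$ against a given $B$. The remaining inequality is (R3).
\end{proof}

\begin{theorem}[No value in random strategies]\label{thm:free}
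Let $\sin\alpha<\nu<1$, let the game start at $c$, and let $f:[0,+\infty]\to\mathbb R$ be nondecreasing and continuous at $\tau_I$. Over random strategies with delay,
\[
\sup_B\inf_A\mathbb E f(t_f)=f(\tau_I),\qquad
\inf_A\sup_B\mathbb E f(t_f)=\frac{f(\tau_I)+f(+\infty)}2 .
\]
In particular, $\mathbb P(t_f=+\infty)$ has lower value $0$ and upper value $1/2$.
\end{theorem}
\begin{proof}
The lower value is at least $f(\tau_I)$ by (R3). We prove the other three inequalities.

\emph{(a) The lower value is at most $f(\tau_I)$.} Let $0\le s<t$. Fix the pursuer's control on $[0,t]$ and the evader's control on $[0,s]$. Let $(x^\pm,y^\pm)$ be the state at time $t$ when the evader plays $\bu^\pm$ on $[s,t]$. By~\eqref{eq:step}, \eqref{eq:cs} and $\bar v\ge-1$,
\[
[x^+-k(y^+-y_I)]+[-x^--k(y^--y_I)]\ge2y_It-O(s+t^2),
\]
since the terms in $\bar\omega$ cancel. There are an integer $\Lambda\ge2$ and a time $\bar t>0$ such that the right side is positive whenever $\Lambda s\le t\le\bar t$. In that case at least one of the two states lies outside $\Hset$, by Lemma~\ref{lem:shape}(b).

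Let $B$ have period $h$, and fix $n\ge1$ and $\varepsilon>0$. Put $t_0=0$ and $t_j=\Lambda^{j-1}h'$ for $1\le j\le n$, where the evader's period $h'$ is so small that $t_n\le\min\{h,\bar t,\varepsilon\}$. On each $[t_{j-1},t_j]$ the evader plays $\bu^+$ or $\bu^-$ according to a new fair coin. It switches to the attack at the first $t_j$ with $\x(t_j)\notin\Hset$. The pursuer's control on $[0,t_n]$ depends only on its seed. Given that seed and the earlier coins, each round ends outside $\Hset$ with probability at least $1/2$. Hence $\mathbb P(t_f>\tau_I+\varepsilon)\le2^{-n}$. Now let $n\to\infty$ and $\varepsilon\to0$.

\emph{(b) The upper value is at most the stated mean.} The evader plays $\bu_R(t)=-\nu\lam(\theta_I-t)$ or its mirror image $\bu_L$, each with probability $1/2$. A pure pursuer strategy with delay starts with the same control against both. So it cannot answer $\bu_R$ by $\ba_R$ and $\bu_L$ by $\ba_L$ a.e.\ on $[0,\tau_I]$. By Lemma~\ref{lem:face}(b), at least one of the two plays has $t_f\le\tau_I$. Averaging over the pursuer's seed gives the bound.

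\emph{(c) The upper value is at least the stated mean.} Fix $A$. Choose $\delta>0$ smaller than the period of $A$, than $\tau_I$ and than $\theta_+-\theta_I$. Take it also so small that all trajectories from $c$ stay in $K\cap\{|x|\le\beta/2\}$ on $[0,\delta]$, and let $C_0$ bound $|\dot x|$ along them. The evader's control $\bu$ on $[0,\delta]$ depends only on its seed.

The pursuer takes the period $h=\delta/n$, chooses $\sgn0=\pm1$ by a fair coin, and plays the sampled relay. If $\x(\delta)\in\mathcal S_h$, it switches at time $\delta$ to the feedback of Lemma~\ref{lem:safe}. On $[0,\delta]$ we have $\dot y=u_y+1-\omega x\ge\beta/2$. For large $n$, therefore, $\x(\delta)\in\Hset$ implies $\x(\delta)\in\mathcal S_h$ and $t_f=+\infty$.

We claim that, for each fixed $\bu$ and all large $n$, at least one outcome of the coin gives $\x(\delta)\in\Hset$. If $\bu=\bu_R$ a.e.\ on $[0,\delta]$, the outcome $\sgn0=1$ gives the trajectory $\x(t)=\bb(\theta_I-t)$, which lies in $\Hset$. The case $\bu=\bu_L$ is symmetric.

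Let $\bu$ be neither of these, and suppose that $\x_n(\delta)\notin\Hset$ along a sequence $n\to\infty$. After passing to a subsequence and reflecting if necessary, $g(\theta_n;\x_n(\delta))<0$ with $\theta_n\in[\alpha,\theta_I]$. Let $s_n\in[0,\delta]$ be the first sampling instant such that the pursuer plays $\ba_R$ throughout $[s_n,\delta)$. Either $s_n=0$ or $x_n(s_n-h)\le0$, so $x_n(s_n)\le C_0h$. Also $y_n(s_n)-y_I\ge\beta s_n/2$. Put $\phi_n=\theta_n+\delta-s_n\in[\alpha,\theta_+]$. Integrating~\eqref{eq:cert} over $[s_n,\delta]$ and estimating $g(\phi_n;\x_n(s_n))$ by Lemma~\ref{lem:shape}(a), we obtain
\[
0>\gamma(\phi_n-\theta_I)^2+\tfrac12\beta s_n\sin\alpha-C_0h
+\int_{s_n}^\delta\bigl(\nu+\lam(\theta_n+\delta-t)\cdot\bu(t)\bigr)\,dt .
\]
Every term other than $-C_0h$ is nonnegative, so each tends to zero. Thus $s_n\to0$, $\theta_n+\delta\to\theta_I$, and $\int_0^\delta(\nu+\lam(\theta_I-t)\cdot\bu)\,dt=0$. This forces $\bu=\bu_R$ a.e., a contradiction, and the claim follows.

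Fatou's lemma, applied to the evader's seed, gives $\liminf_n\mathbb P(t_f=+\infty)\ge1/2$. By (R3), for every $T<\tau_I$ and all large $n$, every play has $t_f\ge T$. Hence $\sup_B\mathbb Ef(t_f)\ge\frac12f(T)+\frac12f(+\infty)$. Let $T\uparrow\tau_I$.
\end{proof}

\section{A common sampling period}\label{sec:common}
In steps (a) and (c) above, the player who chooses second takes the shorter period. We now give both players the same period and solve the game near $c$. Except in Remark~\ref{rem:equal}, this section assumes $\nu<1$.

\subsection{The packing number}
Write the state as $(h\xi,\ y_I+hz)$, and ignore the error in~\eqref{eq:step} for the moment. During one period of full reversal, the scaled height $z$ becomes $z+1+\bar u_y$. The new state lies in the wedge of Lemma~\ref{lem:shape}(b) exactly when $p=-\xi-y_I\bar\omega$ is within $k(z+1+\bar u_y)$ of $\bar u_x$. The pursuer must therefore guess $\bar u_x$, with a tolerance proportional to the height.

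For $z>-\beta$ and $\bu\in U$, define
\[
z_\bu=z+1+u_y\ge z+\beta,\qquad I(z,\bu)=[u_x-kz_\bu,\ u_x+kz_\bu],\qquad
z_*=\frac{y_I}{k}=\frac{\nu}{\sin\theta_I}-1 .
\]
A finite set $F\subset U$ is \emph{$z$-separated} if the intervals $I(z,\bu)$, $\bu\in F$, are pairwise disjoint. The \emph{packing number} is
\begin{equation}\label{eq:N}
N(z)=1\quad(z\ge z_*),\qquad
N(z)=\max_{F\ z\text{-separated}}\ \sum_{\bu\in F}N(z_\bu)\quad(-\beta<z<z_*).
\end{equation}

\begin{lemma}[Packing and piercing]\label{lem:pack}
\begin{enumerate}[label=(\alph*)]
\item $N$ is finite, integer-valued and nonincreasing on $(-\beta,\infty)$, and the recursion in~\eqref{eq:N} also holds for $z\ge z_*$. For $z<z_*$ we have $N(z)\ge2$, and every $z$-separated set satisfies
\begin{equation}\label{eq:size}
|F|<2+\frac{z_*-z}{z+\beta}.
\end{equation}
\item For each $z>-\beta$ there are points $p_i(z)\in\mathbb R$, $1\le i\le N(z)$, not necessarily distinct, such that every $I(z,\bu)$ contains $p_i(z)$ for at least $N(z_\bu)$ indices $i$.
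\end{enumerate}
\end{lemma}
Part~(b) is the weighted form of Gallai's theorem on intervals, that is, of the perfection of interval graphs; see \citet{golumbic1980}. We include a proof because our family is infinite.
\begin{proof}
(a) By~\eqref{eq:cs}, every $I(z,\bu)$ has left end at most $k(z_*-z)$ and right end at least $-k(z_*-z)$. For $z\ge z_*$ all the intervals contain $0$, so the maximum in~\eqref{eq:N} is $1$. For $z<z_*$ the set $\{\bu^-,\bu^+\}$ is separated. In any separated set, all intervals except the two outer ones lie in $(-k(z_*-z),k(z_*-z))$, and each has length at least $2k(z+\beta)$. This gives~\eqref{eq:size}. Lowering $z$ shrinks every interval and lowers every $z_\bu$. Finiteness, integrality and monotonicity now follow by downward induction on $z$ in steps of $\beta$.

(b) Let $\Phi(t)$ be the maximum of $\sum_{\bu\in F}N(z_\bu)$ over the $z$-separated sets whose intervals lie in $(-\infty,t]$. This function is integer-valued and nondecreasing, and runs from $0$ to $N(z)$. Put $p_i(z)=\inf\{t:\Phi(t)\ge i\}$. Let $I(z,\bu)=[l,r]$ and $i_0=\max_{t<l}\Phi(t)$. Adding $\bu$ to a set that attains $i_0$ gives $\Phi(r)\ge i_0+N(z_\bu)$. Hence $l\le p_i(z)\le r$ for $i_0<i\le i_0+N(z_\bu)$.
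\end{proof}

A \emph{tree from $z$} is a finite rooted tree with labelled nodes and root label $z$. The children of a node with label $\zeta$ correspond to the elements $\bu$ of a $\zeta$-separated set and have labels $\zeta_\bu$. By the recursion, such a tree has at most $N(z)$ leaves. Equality holds for a \emph{maximal tree}, which uses a maximizing set at every label below $z_*$ and stops at the other labels.

\subsection{The value of the sampled game}
We write $N(z^-)$ for the left limit of $N$ at $z$. By Lemma~\ref{lem:pack}(a), $N(z^-)=N(z)$ for all but finitely many $z\ge0$.

\begin{theorem}[Holding probability with a common period]\label{thm:common}
Let $\sin\alpha<\nu<1$ and $z\ge0$. There is $h_0>0$ such that (i) and (ii) hold for every $h<h_0$ and every initial state in $\Hset$ with $y=y_I+zh$, when both players use random strategies of period $h$.
\begin{enumerate}[label=(\roman*)]
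\item \emph{Evader's guarantee.} Some evader strategy gives $\mathbb P(t_f=+\infty)\le1/N(z)$ against every pursuer strategy.
\item \emph{Pursuer's guarantee.} Some pursuer strategy gives $\mathbb P(t_f=+\infty)\ge1/N(z^-)$ against every evader strategy. It is pure if $z>z_*$.
\end{enumerate}
Thus, if $N(z^-)=N(z)$, the game with payoff $\mathbb P(t_f=+\infty)$ has a saddle point and its value is exactly $1/N(z)$. For fixed $\nu$, the equality $N(0^-)=N(0)$ holds for all but finitely many $\alpha$ in each compact subinterval of $(0,\arcsin\nu)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:shape}(b), the state is within $O(h)$ of $c$ initially, and it remains so for any bounded number of periods. During that time it stays in $K$ and~\eqref{eq:step} applies. The constants in $O(\cdot)$ depend only on $\nu$, $\alpha$ and $z$.

\emph{(i) Evader.} The evader draws a leaf of a maximal tree from $z$ uniformly at random. It plays the controls $\bu$ along the branch to that leaf, one per period, and switches to the attack at the first sampling instant at which the state is outside $\Hset$. Fix a pure pursuer strategy of period $h$. Say that a leaf \emph{survives} if the state is in $\Hset$ at every node of its branch, including the last. A leaf that does not survive gives $t_f\le\tau_I+O(h)$. It suffices to show that at most one leaf survives.

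Since $-\bar v\le1$, \eqref{eq:step} shows that the scaled height at a node with label $\zeta$ is at most $\zeta+O(h)$. Suppose that two surviving branches part at a node with label $\zeta$, where they use the controls $\bu\ne\bu'$. The two plays agree up to this node. They therefore have the same scaled abscissa $\xi$ there and the same pursuer control in the next period. Survival and Lemma~\ref{lem:shape}(b) give
\[
|\xi+y_I\bar\omega+u_x|\le k\zeta_\bu+O(h),\qquad
|\xi+y_I\bar\omega+u'_x|\le k\zeta_{\bu'}+O(h).
\]
So $-\xi-y_I\bar\omega$ is within $O(h)$ of both $I(\zeta,\bu)$ and $I(\zeta,\bu')$. These are disjoint compact intervals, taken from a finite list that does not depend on $h$. This is impossible for small $h$.

\emph{(ii) Pursuer.} Let $n=\lceil2M/\beta\rceil$. Choose $\eta>0$ with $(2n+1)\eta<\beta$ and $N(z-(2n+1)\eta)=N(z^-)$. For $0\le j\le n$, write $\x(jh)=(h\xi_j,\ y_I+hz_j)$, and let $\zeta_j$ be the largest multiple of $\eta$ that does not exceed $z_j-2(n-j)\eta$. Call the play \emph{alive} at step $j$ if $\x(0),\x(h),\dots,\x(jh)\in\Hset$. In that case $z_j\ge0$ and $\zeta_j>-\beta$.

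If the play is alive at step $j<n$, the pursuer draws $i$ uniformly from $\{1,\dots,N(\zeta_j)\}$ and puts $p=p_i(\zeta_j)$. For one period it plays $v=-1$ and the $\omega\in[-1,1]$ nearest to $-(\xi_j+p)/y_I$. If the play is alive at step $n$, it switches to the feedback of Lemma~\ref{lem:safe}. In all other cases its control is arbitrary.

Suppose that the play is alive at step $j<n$. Let $\bar\bu\in U$ be the evader's mean control in the next period, and put $\zeta'=\zeta_j+1+\bar u_y$. For small $h$, \eqref{eq:step} gives $z_{j+1}\ge z_j+1+\bar u_y-\eta$. With the definition of $\zeta_j$ and $\zeta_{j+1}$, this implies
\begin{equation}\label{eq:heights}
z_{j+1}\ge\zeta'+\eta,\qquad \zeta_{j+1}\ge\zeta',\qquad z_{j+1}\ge z_j+\beta/2 .
\end{equation}
We show that the play stays alive if $p\in I(\zeta_j,\bar\bu)$. If $\omega=-1$, the new state lies in $\Hset_R$ by Lemma~\ref{lem:face}(a). If $\omega>-1$, then $\xi_j+y_I\omega\le-p$, and so
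\[
\xi_{j+1}\le\bar u_x-p+O(h)\le k\zeta'+O(h)\le kz_{j+1}-k\eta+O(h).
\]
The new state then has $k(y-y_I)-x\ge k\eta h-O(h^2)$, and it lies in $\Hset_R$ by Lemma~\ref{lem:shape}(c). The reflected argument, with the cases $\omega=1$ and $\omega<1$, puts it in $\Hset_L$.

Let $X_j=1/N(\zeta_j)$ if the play is alive at step $j$, and $X_j=0$ otherwise. Condition on the evader's seed and on the pursuer's draws before step $j$. Because the evader has period $h$, these determine $\bar\bu$. By Lemma~\ref{lem:pack}(b), a play alive at step $j$ stays alive with conditional probability at least $N(\zeta')/N(\zeta_j)$. If it does, then $X_{j+1}\ge1/N(\zeta')$ by~\eqref{eq:heights}. Hence $\mathbb EX_{j+1}\ge\mathbb EX_j$, and
\[
\mathbb P(\text{alive at step }n)\ge\mathbb EX_n\ge\frac1{N(\zeta_0)}=\frac1{N(z^-)} .
\]
A play alive at step $n$ has $z_n\ge n\beta/2\ge M$, so $t_f=+\infty$ by Lemma~\ref{lem:safe}. If $z>z_*$, then $N(\zeta_j)=1$ at every alive step, and no randomness is used.

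\emph{The corner.} Fix $\nu$, and write $N_k$ for the packing number with slope $k>0$, where $z_*=\nu\sqrt{1+k^{-2}}-1$. Lowering $k$ shrinks the intervals and preserves trees. So $k\mapsto N_k(0)$ is nonincreasing and integer-valued, and it has finitely many jumps in each compact subset of $(0,\infty)$.

Let $0<\eta<\beta$ and $k'=k(1-\eta/\beta)$. Take a tree from $-\eta$ for the slope $k$ and add $\eta$ to all its labels. Each new label $\zeta$ other than the root is at least $\beta$, so $k'\zeta\le k(\zeta-\eta)$. The result is thus a tree from $0$ for the slope $k'$, and
\[
N_k(0)\le N_k(-\eta)\le N_{k'}(0).
\]
Hence $N_k(0^-)=N_k(0)$ whenever $k$ is not a jump. Finally, at $\theta=\theta_I$ we have $\partial_\alpha\Gamma=(\nu-\sin\alpha)\cos\theta>0$ and $\partial_\theta\Gamma=-q\sin\theta<0$. So $k=\tan\theta_I$ is a continuous, strictly increasing function of $\alpha$.
\end{proof}

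The theorem also gives the sharp threshold for deterministic sampling. For fixed $z$ and small $h$, a pure pursuer strategy of period $h$ can hold against every evader control if $z>z_*$, and none can if $z<z_*$.

\begin{example}\label{ex:six}
For $(\nu,\alpha)=(0.7,10^\circ)$ we have $\beta=0.3$ and $0.499<\theta_I<0.501$, so $0.54<k<0.55$ and $0.45<z_*<0.47$. The controls $(0,-0.7)$ and $(\pm0.42,-0.56)$ lead from $z=0$ to the labels $0.3$ and $0.44$. They are $0$-separated because $0.74k<0.42$. All three labels are below $z_*$, so $N(0)\ge6$.

Conversely, by~\eqref{eq:size}, the root of a tree from $-0.01$ has at most three children. Their labels are at least $0.29$, so each has at most two children, whose labels exceed $z_*$. Thus $N(0^-)=N(0)=6$, and the holding probability at $c$ is exactly $1/6$ for every sufficiently small common period.
\end{example}

\subsection{Nearly equal speeds}
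As $\nu\uparrow1$ the evader can stay near the corner for more periods, and the packing number grows faster than any power of $1/(1-\nu)$. Let
\[
\vartheta(a)=\sum_{j\in\mathbb Z}e^{-aj^2},\qquad
\kappa=\int_0^\infty\sqrt{2\log\vartheta(b^2)}\,db\approx2.45 .
\]

\begin{theorem}[Growth of the packing number]\label{thm:theta}
Fix $0<\alpha<\pi/2$, and let $\theta_1\in(\alpha,\pi/2)$ be the value of $\theta_I$ at $\nu=1$. Then
\[
\lim_{\nu\uparrow1}\sqrt{1-\nu}\,\log N(0)=\lim_{\nu\uparrow1}\sqrt{1-\nu}\,\log N(0^-)=\kappa\cot\theta_1 .
\]
\end{theorem}
The proof is in Appendix~\ref{app:theta}. By Theorem~\ref{thm:common}, the lower and upper values of the holding probability at $c$ are therefore both
\[
\exp\Bigl(-\frac{\kappa\cot\theta_1+o(1)}{\sqrt{1-\nu}}\Bigr)\qquad(\nu\uparrow1),
\]
provided the common period is below a threshold that depends on $\nu$ and $\alpha$.

\begin{remark}[Equal speeds]\label{rem:equal}
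For $\nu=1$ and any common period $h\le\tau_I$, the holding probability at $c$ has value $0$. The evader draws $j$ uniformly from $\{0,\dots,n-1\}$, waits for $j$ periods with $\bu=(0,-1)$, and then starts $\bu_R$. It attacks instead as soon as one of the samples $\x(h),\dots,\x(jh)$ differs from $c$. Such a sample lies outside $\Hset$ by Lemma~\ref{lem:shape}(b), because waiting gives $\frac{d}{dt}\|\x\|^2=-2(1+v)y\le0$ in $K$.

Fix a pure pursuer strategy. If it holds against the choice $j$, then by Lemma~\ref{lem:face}(b) it plays $\ba_R$ on $[jh,(j+1)h]$. Waiting against $\ba_R$ rotates the state through the angle $h$ about the origin, away from $c$, so every later choice escapes. The holding probability is thus at most $1/n$, for every $n$.
\end{remark}

\section{Comparison of the information patterns}\label{sec:compare}
Table~\ref{tab:patterns} collects the guarantees at the corner. Without delay each player has a winning strategy, but the two strategies have no consistent play \citep{ruiz2026a}. With delay every pair of strategies has a play, and neither player can win surely. Randomization with freely chosen periods closes exactly half of the gap, and only the evader gains from it. A common period closes the gap whenever $N(0^-)=N(0)$.

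\begin{table}[htbp]
\centering\small
\caption{Guarantees on the holding probability from $c$, for $\sin\alpha<\nu<1$. The entries in the first three rows are optimal.}
\label{tab:patterns}
\begin{tabular}{llll}
\toprule
Strategies & Pursuer ensures & Evader ensures & Source\\
\midrule
Nonanticipative, no delay & $\ge1$ & $\le0$ & \citet{ruiz2026a}\\
Pure, freely chosen periods & $\ge0$ & $\le1$ & Proposition~\ref{prop:pure}\\
Random, freely chosen periods & $\ge0$ & $\le1/2$ & Theorem~\ref{thm:free}\\
Random, small common period & $\ge1/N(0^-)$ & $\le1/N(0)$ & Theorem~\ref{thm:common}\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and future work}\label{sec:concl}
For $\sin\alpha<\nu<1$, the value theorem of \citet{ruiz2026a} cannot be extended to the corner by passing to strategies with freely chosen delays, pure or random. With a small common period the holding probability at the corner has a value for all $\alpha$ outside a discrete set. That value is the reciprocal of an integer, does not improve with faster sampling, and tends to zero as $\nu\uparrow1$ at the rate of Theorem~\ref{thm:theta}.

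Two cases are not settled here. At a jump of $N$, Theorem~\ref{thm:common} only places the holding probability between $1/N(z^-)$ and $1/N(z)$. For $\nu=1$ we have not determined the upper value in random strategies with freely chosen delays, since step~(c) of the proof of Theorem~\ref{thm:free} uses the pursuer's speed advantage.

\appendix
\section{Proof of Theorem~\ref{thm:theta}}\label{app:theta}
We count the branches of a tree in the way that \citet{shannon1948} counts words whose symbols have unequal durations. Here a symbol is a control $\bu$, and its duration is the gain in height $1+u_y$. By (R1), $\theta_1$ is a simple root of $\Gamma$ at $\nu=1$. Hence $k\to\tan\theta_1$ as $\beta\to0$, and $z_*$ has a finite positive limit. Since $N(0)\le N(0^-)\le N(-\beta/2)$, it suffices to prove
\[
\limsup_{\beta\to0}k\sqrt\beta\,\log N(-\beta/2)\le\kappa\le\liminf_{\beta\to0}k\sqrt\beta\,\log N(0).
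\]

\emph{The constant.} For $s>0$, let $m(s)$ be the unique positive solution of
\begin{equation}\label{eq:m}
\sum_{j\in\mathbb Z}e^{-m(1+2s^2j^2)}=e^{-m}\vartheta(2ms^2)=1 .
\end{equation}
The function $m$ is continuous and decreases from $+\infty$ to $0$. Its graph is parametrized by $m=\log\vartheta(b^2)$ and $s=b/\sqrt{2m}$, for $b>0$. The area under a decreasing curve can be computed along either axis. Using this twice,
\[
\int_0^\infty m\,ds=\int_0^\infty s\,dm=\int_0^\infty b\,d\bigl(\sqrt{2m}\bigr)=\int_0^\infty\sqrt{2m}\,db=\kappa .
\]
The last integral converges, because $\vartheta(b^2)\le1+\sqrt\pi/b$ and $\log\vartheta(b^2)=O(e^{-b^2})$ as $b\to\infty$.

\emph{A Gaussian sum.} If finitely many real numbers $t_j$ are pairwise at least $w>0$ apart and $\mu>0$, then
\begin{equation}\label{eq:gauss}
\sum_je^{-\mu t_j^2/2}\le\vartheta(\mu w^2/2).
\end{equation}
To see this, index them increasingly by consecutive integers, with $t_0$ nearest to the origin. Then $t_0+jw$ lies between $t_0$ and $t_j$, so $|t_0+jw|\le|t_j|$. The sum is thus at most $\sum_{j\in\mathbb Z}e^{-\mu(t_0+jw)^2/2}$. By Poisson summation, this periodic function of $t_0$ has positive Fourier coefficients, so it is largest at $t_0=0$.

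\emph{Upper bound.} Put $\sigma(z)=k(z+\beta)/\sqrt\beta$. Let $-\beta/2\le z_1<z_2\le z_*$, $s=\sigma(z_1)$ and $\mu=m(s)/\beta$. If $\zeta\ge z_1$ and $F$ is $\zeta$-separated, the numbers $u_x$, $\bu\in F$, are at least $2k(z_1+\beta)=2s\sqrt\beta$ apart. Moreover, on $U$,
\[
1+u_y\ge1-\sqrt{\nu^2-u_x^2}\ge\beta+u_x^2/2 .
\]
By~\eqref{eq:gauss} and~\eqref{eq:m},
\[
\sum_{\bu\in F}e^{-\mu(1+u_y)}\le e^{-m(s)}\vartheta\bigl(2m(s)s^2\bigr)=1 .
\]
By induction, in a maximal tree from $z_1$ the sum of $e^{-\mu(\zeta-z_1)}$ over the labels $\zeta$ at any one depth is at most $1$. Each depth therefore has at most $e^{\mu(z_2-z_1)}$ nodes with label below $z_2$. Such nodes occur at $O(1/\beta)$ depths, and each has $O(1/\beta)$ children by~\eqref{eq:size}. Every branch has a first node with label at least $z_2$, and the subtree at that node has at most $N(z_2)$ leaves. Hence, uniformly in $z_1$ and $z_2$,
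\[
\log\frac{N(z_1)}{N(z_2)}\le\frac{m(\sigma(z_1))\,[\sigma(z_2)-\sigma(z_1)]}{k\sqrt\beta}+O\Bigl(\log\frac1\beta\Bigr).
\]
Fix $\eta>0$ and put $s_i=(1+\eta)^i\sigma(-\beta/2)$. Apply the last inequality between the consecutive heights $\sigma^{-1}(s_i)$, $i\ge0$, cutting the final step at $z_*$, where $N=1$. There are $O(\log(1/\beta))$ steps. Since $m$ decreases, $m(s_i)(s_{i+1}-s_i)\le(1+\eta)\int_{s_{i-1}}^{s_i}m\,ds$. Summing gives
\[
\log N(-\beta/2)\le\frac{(1+\eta)\kappa}{k\sqrt\beta}+O\Bigl(\log^2\frac1\beta\Bigr),
\]
with a constant that depends on $\eta$. Let $\beta\to0$ and then $\eta\to0$.

\emph{Lower bound.} Fix $0<s_1<s_2$ and $0<m'<m(s_2)$. Put $z_i=s_i\sqrt\beta/k$ and $\mu=m'/\beta$. By~\eqref{eq:m} there is $J$ with $\sum_{|j|\le J}e^{-m'(1+2s_2^2j^2)}>1$. For small $\beta$, let $F$ consist of the controls with
\[
u_x=2js_2\sqrt\beta,\qquad u_y=-\sqrt{\nu^2-u_x^2},\qquad |j|\le J .
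\]
Their gains in height are $d_j=\beta(1+2s_2^2j^2)+O(\beta^2)$, and $d_J$ is the largest. So $\sum_je^{-\mu d_j}\ge1$ for small $\beta$. For $0\le z<z_2-d_J$ the set $F$ is $z$-separated, because its intervals have half-lengths less than $kz_2=s_2\sqrt\beta$.

We claim that
\[
N(z)\ge N(z_2)\,e^{\mu(z_2-d_J-z)}\qquad(0\le z\le z_2).
\]
For $z\ge z_2-d_J$ this follows from the monotonicity of $N$. For smaller $z$ it follows by downward induction in steps of $\beta$, from $N(z)\ge\sum_jN(z+d_j)$ and $\sum_je^{-\mu d_j}\ge1$.

Take $z=z_1$, note that $\mu d_J=O(1)$, and let first $\beta\to0$ and then $m'\uparrow m(s_2)$. This gives
\[
\liminf_{\beta\to0}k\sqrt\beta\,\log\frac{N(z_1)}{N(z_2)}\ge m(s_2)(s_2-s_1).
\]
Add these inequalities over a partition of a compact subinterval of $(0,\infty)$. Since $N$ is nonincreasing and at least $1$, $\liminf k\sqrt\beta\,\log N(0)$ is at least the corresponding lower Riemann sum of $m$. The supremum of these sums is $\kappa$. \qed

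\end{document}
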